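# Fully Dynamic Graph Kernel Clustering Without Sampling Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Jourdan, Macgregor and Schwartzman (2026) turn any $\alpha$-approximation algorithm for normalised cut into a fully dynamic data structure with $O(\log n)$ update time and ratio $\alpha\frac{1+\varepsilon}{1-\varepsilon}$, with high constant probability. Their analysis concerns loopless graphs with positive edge weights. It measures the ratio in the kernel $k$-means form of the objective, which includes a diagonal shift.

We give a short proof of their theorem in the same setting, using a data structure that stores only the graph. Let $d_{\max}$ be the maximum unweighted degree. If $n\ge k(d_{\max}+1)/\varepsilon$, then every $k$-partition achieves the ratio. Otherwise the graph is small enough to be clustered from scratch within the query bound. Labelling a set $Y$ takes $O(d_{\max}^2+\varepsilon^{-8}k^4+|Y|)$ time and at most one call to the approximation algorithm on $O(\varepsilon^{-4}k^2)$ vertices, which improves the original bound.

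## 1. Introduction

When a large graph changes one edge at a time, we would like to report the clusters of selected vertices without reading the whole graph again. One route is the correspondence between normalised cut and weighted kernel $k$-means (Dhillon et al., 2004; 2007). It turns vertices into weighted points, once a *shift* $\sigma$ has been added to make the kernel positive semidefinite.

Jourdan et al. (2025) used this correspondence to cluster a static graph through a small weighted sample, called a coreset. Jourdan, Macgregor and Schwartzman (2026), henceforth JMS, made that algorithm dynamic. Their *just-in-time sampling trees* simulate its adaptive sampling without visiting every vertex. To do so, they decompose two changing distributions, repair the decompositions after each seed is drawn, and use timestamps to discard old values. We show that their theorem can be proved without this machinery.

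**Dynamic Clustering.** An update inserts or deletes one weighted edge. A vertex exists for as long as it has an incident edge. A query specifies a vertex set $Y$, a number of clusters $k$, an accuracy $\varepsilon$ and a valid shift $\sigma$. The answer must label $Y$ in agreement with some approximately optimal $k$-partition of the current graph.

The objective is the trace form of normalised cut for the shifted kernel, that is, problem (16) of JMS with the kernel of their Definition 3. We write it as $\mathrm{NC}_\sigma$. This is the quantity that their proof bounds. It has the same minimisers as average conductance, but different approximation ratios. We claim no ratio for average conductance, and Appendix B shows that the data structure of JMS has none.

### 1.1. Our Results

**Theorem 1** (Main result (informal version of Theorem 3)). *Suppose we are given an $\alpha$-approximation algorithm for the trace form of normalised cut, with running time $T_{NC}$. For loopless graphs with positive edge weights, there is a fully dynamic data structure with worst-case update time $O(\log n)$ and worst-case query time*
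$$O(d_{\max}^2+\varepsilon^{-8}k^4+|Y|)+T_{NC}\big(O(\varepsilon^{-4}k^2),k\big).$$
*With high constant probability, an answer agrees with an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximate partition for $\mathrm{NC}_\sigma$.*

This gives every guarantee in the main theorem of JMS (their Theorems 2 and 6), with a different data structure. Table 1 compares the bounds.

| | Update time | Query time beyond the shared terms |
|---|---|---|
| JMS | $O(\log n)$ | $O\big(kd_{\max}^2\log n+\varepsilon^{-4}k^2\log n\log^\star n+\min\{\lvert Y\rvert k^2\varepsilon^{-4},\mathrm{vol}(Y)\}\big)$ |
| This paper | $O(\log n)$ | $O(d_{\max}^2+\lvert Y\rvert)$ |

*Table 1.* Both query times also include $O(\varepsilon^{-8}k^4)$ and one call to the approximation algorithm on $O(\varepsilon^{-4}k^2)$ vertices. Here $\mathrm{vol}(Y)\ge|Y|$ is the sum of the unweighted degrees in $Y$.

**Our Approach.** The value of $\mathrm{NC}_\sigma$ always lies between $\sigma n-k(\sigma+1)$ and $\sigma n$, and a valid shift is at least $1/d_{\max}$. Hence a partition can miss the required ratio only if $n=O(kd_{\max}/\varepsilon)$. In that case a static algorithm is already fast enough. This is the whole dynamic argument.

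The argument works with the static results that JMS import (Remark 1). To be self-contained, we also prove the static result we use, citing only the $k$-means++ guarantee and Bernstein's inequality.

The proof also shows that the guarantee says nothing about cluster quality once $n\ge k(d_{\max}+1)/\varepsilon$. There our data structure returns a fixed partition. It is therefore not a practical substitute for that of JMS, whose experiments show quality that the theorem does not capture.

**Paper Structure.** Section 2 fixes notation and Section 3 describes the static algorithm. Section 4 proves the main theorem. Section 5, which that proof does not need, gives a simple sampling distribution for large graphs. Appendix A analyses the static algorithm, and Appendix B discusses the conventions in the theorem.

### 1.2. Related Work

Laenen & Sun (2024) study spectral clustering under insertions and a cluster-structure assumption. Henzinger & Kale (2020) give a general way to make coresets dynamic. The closest work is JMS, which rests on Jourdan et al. (2025) and on the kernel coresets of Jiang et al. (2024). Those coresets have size $\tilde O(\varepsilon^{-4}k^2)$ and come from the iterated sampling of Braverman et al. (2021).

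Formula (2) below is due to Dhillon et al. (2007), and Lemma 1 is in the spirit of the eigenvalue bound of Hoffman (1970). A large diagonal is known to hamper kernel clustering in practice (Greene & Cunningham, 2006). Our contribution is to notice that these elementary facts reduce the dynamic theorem to the static one.

Our static algorithm is assembled from known ideas. It builds a weak coreset in the style of Feldman et al. (2007), and its analysis subtracts the cost of the nearest seed, as in Feldman & Langberg (2011). Replacing a centroid by an average of a few samples is due to Inaba et al. (1994). The union bound over those averages is a sample compression argument (Littlestone & Warmuth, 1986). Prabhu et al. (2026) study coresets that preserve approximation ratios after post-processing.

## 2. Preliminaries

Let $X$ be a finite family of points in a Euclidean space, with positive weights $w$. Write $w(\pi)=\sum_{x\in\pi}w(x)$ and $\Delta(x,C)=\min_{c\in C}\|x-c\|^2$. Let $\mu_\pi$ be the weighted mean of $\pi\subseteq X$. A $k$-partition has exactly $k$ nonempty parts.

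**Definition 1** (Kernel $k$-means objective). For a set of centres $C$ and a partition $\Pi$, let
$$\mathrm{COST}(X,C)=\sum_{x\in X}w(x)\Delta(x,C),\qquad \mathrm{COST}(X,\Pi)=\sum_{\pi\in\Pi}\sum_{x\in\pi}w(x)\|x-\mu_\pi\|^2 .$$

Expanding the square gives, for every point $c$,
$$\sum_{x\in\pi}w(x)\|x-c\|^2=\sum_{x\in\pi}w(x)\|x-\mu_\pi\|^2+w(\pi)\|c-\mu_\pi\|^2. \tag{1}$$
Thus grouping points by their nearest centre in $C$ costs at most $\mathrm{COST}(X,C)$, and splitting a part never raises the cost. For $k\le|X|$, the optimum over $k$-partitions therefore equals the optimum over sets of at most $k$ centres.

Throughout, $G=(V,E)$ is an undirected $n$-vertex graph with positive edge weights, no loops and no isolated vertices. This is also the setting of Section 4 of JMS. The adjacency matrix is $A$, and $D$ is the diagonal matrix of weighted degrees $\deg(x)$. The largest number of neighbours of a vertex is $d_{\max}$.

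**Definition 2** (Graph kernel). A shift $\sigma$ is *valid* if $K=D^{-1}(A+\sigma D)D^{-1}$ is positive semidefinite. We then identify the vertices with points whose Gram matrix is $K$, with weights $w(x)=\deg(x)$. We set $\mathrm{NC}_\sigma(\Pi)=\mathrm{COST}(V,\Pi)$ and write $\mathrm{OPT}$ for its minimum over $k$-partitions.

Every vertex satisfies $w(x)\|x\|^2=\sigma$. Taking $c=0$ in (1) gives
$$\mathrm{NC}_\sigma(\Pi)=\sigma n-\sum_{\pi\in\Pi}\left(\sigma+\frac{\mathbf 1_\pi^{T}A\mathbf 1_\pi}{w(\pi)}\right). \tag{2}$$
Each fraction in (2) lies in $[0,1]$, being one minus the conductance of $\pi$.

**Definition 3** (Approximation algorithm). ALG receives a nonnegative Gram matrix $K'$, a diagonal weight matrix $W$ and an integer $k$. It returns a $k$-partition whose cost is at most $\alpha\ge1$ times the optimum. On at most $n'$ points it takes time at most $T_{NC}(n',k)$.

Equivalently, ALG approximates the trace form of normalised cut with adjacency matrix $WK'W$ and vertex weights $W$. This is how JMS and Jourdan et al. (2025) use it; see also Appendix B.

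Arithmetic operations and uniform random draws have unit cost. The members of $Y$ are passed as pointers to their records.

## 3. Static Coreset Spectral Clustering

Fix a failure probability $\delta\in(0,1)$. Hidden constants depend only on $\delta$. Set
$$\theta=\varepsilon/3,\qquad m=\lceil 3/(\delta\theta)\rceil,\qquad N=\lceil\kappa\,\varepsilon^{-4}k^2\rceil,$$
where $\kappa=\kappa(\delta)$ is a sufficiently large constant. Algorithm 1 is a variant of the algorithm of Jourdan et al. (2025) with a single round of importance sampling.

**Algorithm 1** Static clustering

1. Draw one seed with probability proportional to $w(x)$. Draw $k-1$ more, each with probability proportional to $w(x)\Delta(x,B)$, where $B$ is the current seed set. If $\mathrm{COST}(V,B)$ reaches zero, set $C=B$ and go to line 5.
2. Let $R=\mathrm{COST}(V,B)$, let $b(x)$ be a seed nearest to $x$, and let $V_b=\{x:b(x)=b\}$. Draw $x_1,\dots,x_N$ independently from
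$$p(x)=\frac{w(x)\Delta(x,B)}{2R}+\frac{w(x)}{2k\,w(V_{b(x)})}.$$
Give $x_i$ weight $w(x_i)/(Np(x_i))$. Merge repeated vertices, adding their weights, to obtain a set $S$ with weights $w_S$.
3. Let $\Pi_S$ be the output of ALG on $S$. If $|S|\le k$, use singletons instead.
4. For each $\pi\in\Pi_S$, let $c_\pi$ be the average of $m$ independent draws from $\pi$, with probabilities proportional to $w_S$. Set $C=\{c_\pi:\pi\in\Pi_S\}$.
5. Group $V$ by nearest centre in $C$. Split off singletons until there are $k$ parts, and return the result.

**Theorem 2** (Static clustering). *For $1\le k\le n$, $\varepsilon\in(0,1)$ and a valid $\sigma$, Algorithm 1 runs in time*
$$O(nk/\varepsilon+Nd_{\max}+N^2)+T_{NC}(N,k).$$
*With probability at least $1-\delta$, its output satisfies $\mathrm{NC}_\sigma(\Pi)\le\alpha\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}$.*

The proof is in Appendix A.

## 4. Dynamic Clustering Without Sampling Trees

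We need two facts about the graph kernel.

**Lemma 1.** *Every valid shift satisfies $\sigma\ge1/d_{\max}$.*

*Proof.* Let $uv$ be a heaviest edge, of weight $a$. All weighted degrees are at most $a\,d_{\max}$. Since $A+\sigma D=DKD$ is positive semidefinite,
$$0\le(e_u-e_v)^T(A+\sigma D)(e_u-e_v)=\sigma\big(\deg(u)+\deg(v)\big)-2a.$$
Hence $\sigma\ge 2a/(\deg(u)+\deg(v))\ge1/d_{\max}$. ∎

**Lemma 2.** *If $n\ge k(1+1/\sigma)/\varepsilon$, then every $k$-partition satisfies $\mathrm{NC}_\sigma(\Pi)\le\mathrm{OPT}/(1-\varepsilon)$.*

*Proof.* The sum in (2) lies between $0$ and $k(\sigma+1)\le\varepsilon\sigma n$. So the value of every $k$-partition lies in $[(1-\varepsilon)\sigma n,\ \sigma n]$. ∎

**Data Structure 1**

- **Fields.** Keep the number $n$ and one record per vertex. The records are held in a balanced search tree and in a doubly linked list. A record stores the weighted degree and a balanced search tree of incident edges. Each edge stores its weight and a pointer to the other endpoint.
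- **Update.** Find or create the records of the two endpoints. Adjust their edge trees and degrees, and remove a record if it has no edges left.
- **Query$(Y,k,\varepsilon,\sigma)$.** If $n\ge k(1+1/\sigma)/\varepsilon$, label $Y$ according to the partition in which the first $k-1$ vertices of the list are singletons and the rest form one part. Otherwise, run Algorithm 1 and label $Y$ according to its output.

**Theorem 3** (Main result (formal)). *Fix $\delta\in(0,1)$ and an algorithm ALG as in Definition 3. On a dynamic loopless graph with positive edge weights, Data Structure 1 handles each edge insertion or deletion in worst-case time $O(\log n)$. Given $Y\subseteq V$, $1\le k\le n$, $\varepsilon\in(0,1)$ and a valid shift $\sigma$, it labels $Y$ in worst-case time*
$$O(d_{\max}^2+\varepsilon^{-8}k^4+|Y|)+T_{NC}(N,k),\qquad N=O(\varepsilon^{-4}k^2).$$
*With probability at least $1-\delta$, the labels agree with a $k$-partition $\Pi$ of $V$ such that $\mathrm{NC}_\sigma(\Pi)\le\alpha\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}$. All graph parameters refer to the current graph.*

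*Proof.* An update makes a constant number of search tree and list operations, so it takes $O(\log n)$ time.

If $n\ge k(1+1/\sigma)/\varepsilon$, the answer is correct by Lemma 2. It takes $O(k+|Y|)$ time to mark the $k-1$ singletons, read the labels of $Y$ and erase the marks.

Otherwise, the answer is correct with probability at least $1-\delta$ by Theorem 2. Lemma 1 gives
$$n<k(1+d_{\max})/\varepsilon\le2kd_{\max}/\varepsilon,$$
so $nk/\varepsilon=O(Nd_{\max})$. Since $Nd_{\max}\le d_{\max}^2+N^2$, the time in Theorem 2 is $O(d_{\max}^2+N^2)+T_{NC}(N,k)$. Reading the labels adds $O(|Y|)$. ∎

**Remark 1.** A reader who accepts the static results imported by JMS can recover their bound without Section 3 or Appendix A. In their Table 1, the query time of static recomputation differs from the dynamic one only in having $nk\log n$ in place of $kd_{\max}^2\log n$. By Lemmas 1 and 2, recomputation is needed only when $n\le2kd_{\max}/\varepsilon$. If $d_{\max}\ge k/\varepsilon$, then $n\le2d_{\max}^2$ and so $nk\log n\le2kd_{\max}^2\log n$. If not, then $n\le2k^2/\varepsilon^2$ and so $nk\log n=O(\varepsilon^{-8}k^4)$.

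## 5. Sampling Without Seeds

In practice one may want to cluster a sample even when Lemma 2 applies. Importance sampling needs a bound on the share of the cost that each vertex can carry, and JMS draw their seeds to obtain such a bound. On large graphs it is available in closed form.

**Proposition 1.** *Suppose $\sigma$ is valid and $n\ge2k(1+1/\sigma)$. For every vertex $x$ and every nonempty set $C$ of at most $k$ centres,*
$$\frac{w(x)\Delta(x,C)}{\mathrm{COST}(V,C)}\le\frac4n+\frac{12\,w(x)}{w(V)}.$$

*Proof.* Let $F=\mathrm{COST}(V,C)$. By (2), $F\ge\mathrm{OPT}\ge\sigma n/2$. Summing $\Delta(0,C)\le2\|y\|^2+2\Delta(y,C)$ with weights $w(y)$ gives $w(V)\Delta(0,C)\le2\sigma n+2F\le6F$. Therefore
$$w(x)\Delta(x,C)\le2\sigma+2w(x)\Delta(0,C)\le\frac{4F}{n}+\frac{12\,w(x)F}{w(V)}.\qquad∎$$

These bounds sum to $16$. After normalising, they form a mixture of the uniform and degree distributions, similar to the lightweight coresets of Bachem et al. (2018). Storing subtree sizes and degree sums in the vertex tree supports draws from this mixture, and updates, in $O(\log n)$ time (Wong & Easton, 1980).

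## A. Analysis of the Static Algorithm

We use two standard results.

**Seeding** (Arthur & Vassilvitskii, 2007). The seeds drawn in line 1 satisfy $\mathbb E\,\mathrm{COST}(V,B)\le8(\ln k+2)\,\mathrm{OPT}$. The result is usually stated for unit weights. It extends to integer weights by duplicating points, and to real weights by scaling and continuity.

**Bernstein's Inequality** (see Boucheron et al., 2013). Consider at most $N$ independent variables $Z_i$ with $|Z_i|\le M$ and $\mathbb EZ_i^2\le v$. For $s>0$,
$$\Pr\Big[\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>Ns\Big]\le2\exp\Big(-\frac{Ns^2}{2v+2Ms}\Big).$$

Let $\beta=24(\ln k+2)/\delta$, and fix an optimal set $C^*$ of at most $k$ centres for $V$. A *candidate* is either $C^*$ or a nonempty set of at most $k$ centres, each an average of $m$ of the draws $x_i$, with repetition allowed.

**Lemma 3.** *Fix seeds $B$ with $0<R\le\beta\,\mathrm{OPT}$. With probability at least $1-\delta/3$, every candidate $C$ satisfies*
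$$|\mathrm{COST}(S,C)-\mathrm{COST}(V,C)|\le\theta\,\mathrm{COST}(V,C).$$

*Proof.* Since $R>0$, the $k$ seeds are distinct points. So every cell $V_b$ is nonempty and $p$ sums to one. Set $\eta=\theta/(6\beta)$, and for $f:V\to\mathbb R$ define
$$\mathrm{err}(f)=\frac1N\sum_{i=1}^N\frac{w(x_i)f(x_i)}{p(x_i)}-\sum_{x\in V}w(x)f(x).$$
Given $C$, put $Q=\beta\,\mathrm{COST}(V,C)$, so that $Q\ge R$. Our goal is $|\mathrm{err}(\Delta(\cdot,C))|\le6\eta Q$.

Let $r(x)=\|x-b(x)\|$ and $\rho(x)=\Delta(b(x),C)^{1/2}$, and write $\Delta(x,C)=\rho(x)^2+h(x)$. The triangle inequality gives $|\Delta(x,C)^{1/2}-\rho(x)|\le r(x)$. Hence
$$|h|\le r(r+2\rho),\qquad \sum_x w\rho^2\le2R+2\,\mathrm{COST}(V,C)\le4Q. \tag{3}$$

*The term $\rho^2$.* For a seed $b$ and $x\sim p$, the variable $Z=w\mathbf 1_{V_b}/p$ has mean $w(V_b)$ and lies in $[0,2k\,w(V_b)]$. Thus $\mathbb EZ^2\le2k\,w(V_b)^2$. By Bernstein's inequality, $|\mathrm{err}(\mathbf 1_{V_b})|\le\eta\,w(V_b)$ for all seeds $b$, except with probability $2k\,e^{-N\eta^2/(8k)}$. The function $\rho$ is constant on each cell. So on this event, (3) gives $|\mathrm{err}(\rho^2)|\le4\eta Q$ for every $C$ at once.

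*The term $h$.* The two summands of $p$ give
$$wr^2/p\le2Q,\qquad w\rho^2/p\le2k\,w(V_{b(x)})\rho^2\le8kQ.$$
For fixed $C$ and $x\sim p$, let $Z=wh/p$. By (3) and Minkowski's inequality,
$$|Z|\le2Q+2\sqrt{2Q\cdot8kQ}\le10\sqrt k\,Q,$$
$$\mathbb EZ^2\le2Q\sum_xw(r+2\rho)^2\le2Q\big(\sqrt Q+4\sqrt Q\big)^2=50Q^2.$$

Each candidate other than $C^*$ is described by one of the $N^{km}$ arrays of $k\times m$ sample indices. Fix an array and condition on the draws it names. This fixes $C$, $Q$ and $h$, while the other draws remain independent with law $p$. Let $Z_i$ be the value of $Z$ at $x_i$, so that $\mathrm{err}(h)=\frac1N\sum_i(Z_i-\mathbb EZ)$.

The named draws contribute at most $20k^{3/2}mQ/N$ in absolute value. This is at most $\eta Q$ if $N\ge20k^{3/2}m/\eta$. By Bernstein's inequality, the other draws contribute at most $\eta Q$ in absolute value, except with probability $2e^{-N\eta^2/(120\sqrt k)}$. The same argument covers $C^*$, with no named draws.

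*The union bound.* Provided $N\ge20k^{3/2}m/\eta$, every candidate has error at most $4\eta Q+2\eta Q$, except with probability
$$2k\,e^{-N\eta^2/(8k)}+2(N^{km}+1)\,e^{-N\eta^2/(120\sqrt k)}.$$
It therefore suffices that
$$N\ge\max\Big\{\frac{20k^{3/2}m}{\eta},\ \ \frac{8k}{\eta^2}\ln\frac{12k}{\delta},\ \ \frac{120\sqrt k}{\eta^2}\Big(km\ln N+\ln\frac{24}{\delta}\Big)\Big\}.$$
Since $m=O(1/\varepsilon)$ and $1/\eta=O(\log(2k)/\varepsilon)$, the right side is $O(k^{3/2}\varepsilon^{-3}\log^2(2k)\log N)$. Its ratio to $N$ is
$$O\left(\frac{\varepsilon\log^2(2k)\log(\kappa k/\varepsilon)}{\kappa\sqrt k}\right)=O\left(\frac{\log\kappa}{\kappa}\right),$$
uniformly in $k$ and $\varepsilon$. This is below one for a sufficiently large $\kappa=\kappa(\delta)$. ∎

### A.1. Proof of Theorem 2

**Approximation.** If line 1 reaches cost zero, the output has cost zero. By Markov's inequality, $R\le\beta\,\mathrm{OPT}$ except with probability $\delta/3$. When $0<R\le\beta\,\mathrm{OPT}$, the conclusion of Lemma 3 fails with probability at most $\delta/3$.

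Condition on $S$ and $\Pi_S$. Each $c_\pi$ averages $m$ independent points with mean $\mu_\pi$, so
$$\mathbb E\sum_{\pi\in\Pi_S}w_S(\pi)\|c_\pi-\mu_\pi\|^2=\frac1m\,\mathrm{COST}(S,\Pi_S).$$
By (1) and Markov's inequality, $\mathrm{COST}(S,C)\le(1+\theta)\,\mathrm{COST}(S,\Pi_S)$ except with probability $1/(m\theta)\le\delta/3$.

Both $C$ and $C^*$ are candidates. Outside the three failure events,
$$
\begin{aligned}
(1-\theta)\,\mathrm{COST}(V,C)&\le\mathrm{COST}(S,C)\le(1+\theta)\,\mathrm{COST}(S,\Pi_S)\\
&\le\alpha(1+\theta)\,\mathrm{COST}(S,C^*)\le\alpha(1+\theta)^2\,\mathrm{OPT}.
\end{aligned}
$$
The output of line 5 costs at most $\mathrm{COST}(V,C)$. The claimed ratio follows from $(1+\theta)^2\le1+\varepsilon$ and $\theta\le\varepsilon$.

**Running Time.** Number the vertices in $O(n)$ time. Any column of $K$ can then be written out in $O(n)$ time from one adjacency list.

- Line 1 uses $k$ columns and takes $O(nk)$ time.
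- Line 2 uses prefix sums and binary search. It takes $O(n+N\log n)$ time, which is $O(n+N^2)$ because $N\log n\le N^2+\log^2n$.
- Line 3 builds the Gram matrix of $S$ in $O(N^2+Nd_{\max})$ time and calls ALG at most once.
- Line 4 makes at most $km\le N$ draws and takes $O(N^2)$ time.
- In line 5, averaging $m$ columns gives $\langle x,c_\pi\rangle$ for every $x$, and averaging $m$ of these values gives $\|c_\pi\|^2$. All distances therefore take $O(nkm)=O(nk/\varepsilon)$ time. Splitting takes one more pass over $V$. ∎

## B. Conventions in the Main Theorem

**The Objective.** JMS take their ratio from Jourdan et al. (2025), whose proof bounds the trace objective of a positive semidefinite kernel. For the graph kernel this is $\mathrm{NC}_\sigma$. The following example shows that the theorem of JMS cannot be read as giving a ratio for average conductance, or for the trace objective without the shift.

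Let $G$ consist of two disjoint unit-weight cycles of length $n/2$. Take $k=2$ and $Y=V$, and fix $\varepsilon$ and a valid $\sigma$. The partition into the two cycles is the only $2$-partition with average conductance zero.

The data structure of JMS draws a coreset of $s=O(\log n)$ vertices and labels each vertex by its nearest coreset centroid. Suppose ties are broken in a fixed order. A vertex that is neither in the coreset nor adjacent to it is orthogonal to both centroids, so all such vertices receive the same label. The other label is then used at most $3s$ times, which is less than $n/2$ for large $n$. The answer is never the partition into cycles, so it achieves no finite ratio for average conductance.

Without the shift, the trace objective on this graph has minimum $-2$. No partition has value at most $t\cdot(-2)$ for a ratio $t>1$.

**The Approximation Algorithm.** Definition 3 passes the vertex weights to ALG. It is enough to have an algorithm for the trace objective that accepts only a nonnegative positive semidefinite adjacency matrix and uses its row sums as degrees.

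To see this, translate $S$ so that its weighted mean is zero, and let $\tilde K$ be the resulting Gram matrix. Put $L=1+\max_x\tilde K_{xx}$ and $K'=\tilde K+L\mathbf 1\mathbf 1^T$. Then $K'$ is positive semidefinite, has positive entries, and defines the same distances. With $W=\mathrm{diag}(w_S)$, the row of $WK'W$ indexed by $x$ sums to $L\,w_S(S)\,w_S(x)$.

The trace objective of this graph, with its own degrees, is therefore $\mathrm{COST}(S,\Pi)/(L\,w_S(S))$, and approximation ratios are preserved. The conversion takes $O(N^2)$ time. Like the coreset graph of JMS, the converted graph has loops.
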